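# Standard critical values for weakly identified SVARs with application to volatility-based IV

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the ordinary normal critical value gives valid confidence sets for a single impulse response in a structural vector autoregression identified by heteroscedasticity, however weak the identification. The set collects the responses implied by all reduced-form parameters within 1.96 standard errors of their estimate. Its asymptotic coverage is at least 95%, uniformly over identification strength and nonexplosive dynamics. This holds for any number of variables and any affine equivariant estimator of the impact matrix, and the instruments may move the variances of all shocks. Under strong identification the set reduces to the delta-method intervals. The main condition holds when the shocks are independent given their volatilities. For a shock labeled in advance by the largest variance response, we give a valid set based on an eigenvalue gap check. In the Gaussian two-regime model, a $\chi^2_2$ critical value makes the check unnecessary in every dimension.

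**Keywords:** SVAR, identification through heteroscedasticity, weak identification, subvector inference, local projections, Gaussian isoperimetry.

## 1 Introduction

Changes in volatility identify a structural vector autoregression (SVAR) without zero restrictions (Rigobon, 2003; Lanne and Lütkepohl, 2008). Identification is weak when variances change little, or when several change in nearly the same proportion, and Wald intervals are then unreliable (Lewis, 2022). Gafarov, Karamysheva, Polbin and Skrobotov (2024), henceforth GKPS, meet this problem when they use FOMC meeting counts as a volatility-based instrumental variable (VIV): their first-stage $t$-statistic is 1.83.

The Anderson–Rubin bounds of GKPS, like the estimator of Rigobon and Sack (2004), require that the instrument move the variance of only one shock. Without this exclusion restriction, a hypothesis about one response leaves the rest of the impact matrix as a weakly identified nuisance parameter. Projecting a robust confidence set for a whole column costs at least $n-1$ degrees of freedom in a model with $n$ variables. For $n=6$, this replaces 1.96 by 3.33.

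We prove that 1.96 is enough. Reversing the sign of the shock of interest acts on the reduced-form estimates as a reflection that preserves their limiting distribution. The reflection exchanges the two sides of the null hypothesis, so each side has probability at most one half. The Gaussian isoperimetric inequality then bounds the distance from the estimate to the null, whatever the curvature or singularities of the null set.

We develop three consequences.

*Validity for every equivariant estimator.* Theorems 1–3 turn any affine equivariant estimator of the impact matrix into a robust confidence set, with no first-order loss under strong identification. Overidentified models are included. Because volatility does not name the shocks, the set has one piece for each shock. Joint regions for $q$ responses use $\chi^2_q$ critical values.

*Labeled shocks.* Suppose that the shock of interest is among the $m$ whose variances respond most. Theorem 4 shows that a check on one eigenvalue gap allows the other pieces to be discarded.

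*Labeling without a check.* Theorem 5 shows that in the Gaussian two-regime model, and in others with the same symmetry, the radius 2.45 gives 95% coverage for the leading shock in every dimension. No radius below 2.26 does.

The closest earlier work is Lewis (2022). He obtains non-conservative subset tests under conditions that make the untested parameters strongly identified once the tested ones are fixed. We allow any number of columns to be weakly identified or unidentified. Bacchiocchi et al. (2024) treat tied variance shifts by robust Bayesian methods. The general subvector procedures of Andrews (2017) are efficient under strong identification, but work through a preliminary confidence set for the nuisance parameters.

Our conclusion resembles that of Guggenberger et al. (2012) for homoscedastic linear IV, although the model and the proof differ. Andrews and Mikusheva (2016) bound minimum distance statistics through the curvature of the null, which is unbounded here. Drton (2009) and Bei and Navjeevan (2026) study such statistics near singular points. Projection of a reduced-form ellipsoid is used for set-identified SVARs by Gafarov, Meier and Montiel Olea (2016).

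The geometric tools are known. They are Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975) and the version of Gromov's (2003) waist inequality for odd maps in Akopyan and Karasev (2020). Theorem 5 also uses two ideas from differential geometry: a symmetry reversing the normal directions forces zero mean curvature (Choe and Hoppe, 2018), and a Laplacian bound controls the distance from Brownian motion to a submanifold (Thompson, 2016). Klartag (2018) proves a related bound for complex analytic sets.

Section 2 sets out the model. Section 3 gives the procedure and its properties. Section 4 treats several instruments and labeled shocks. Section 5 shows what fails without our assumptions, and Section 6 concludes. Proofs are in the Appendix, and the reduced-form limit theory is in the Supplementary Appendix.

## 2 SVAR model with weak volatility instruments

### 2.1 Allowing all variances to move

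Let the $n$-vector $y_t$, $n\ge2$, follow
$$y_t=V\mu_t+A_1y_{t-1}+\dots+A_py_{t-p}+\eta_t,\qquad \eta_t=B\varepsilon_t,$$
where $\mu_t=(1,t,\dots,t^k)'$. We also observe instruments $Z_t\in\mathbb R^K$, and write $\tilde Z_t=Z_t-\mathbb EZ_t$. Let $\beta$ be the first column of $B$ and $w'$ the first row of $B^{-1}$, so that $\varepsilon_{1t}=w'\eta_t$.

Let $C_h$ be the reduced-form impulse response matrices. With unit impact on the first variable, the response of variable $i$ at horizon $h$ is $e_i'C_h\beta/\beta_1$. We consider $q$ fixed pairs $(i,h)\ne(1,0)$ and collect the vectors $C_h'e_i$ in an $n\times q$ matrix $c_0$. The parameter of interest is
$$\psi_0=c_0'\beta/\beta_1 .$$

The moments used for identification are
$$\Sigma_0=\mathbb E\eta_t\eta_t',\qquad M_{0,l}=\mathbb E\eta_t\eta_t'\tilde Z_{lt},\quad l=1,\dots,K.$$
Write $\phi=(\Sigma,M_1,\dots,M_K)$ and $\theta=(\phi,c)$, with true values $\phi_0$ and $\theta_0$. We treat $\theta$ as the vector of its distinct entries. Columns of $c$ with $h=0$ are known and are left out of $\theta$.

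### 2.2 Local projection estimators and their scores

We use the estimators of GKPS, running all regressions over $t=1,\dots,T$. Let $x_t=(\mu_t',y_{t-1}',\dots,y_{t-p}')'$, and let $\hat\eta_t$ be the residuals from regressing $y_t$ on $x_t$. Then $\hat\Sigma$ is the sample mean of $\hat\eta_t\hat\eta_t'$, and $\hat M_l$ is its sample covariance with $Z_{lt}$. A column of $\hat c$ is the coefficient on $y_t$ in the regression of $y_{i,t+h}$ on $(y_t,x_t)$.

The error of that regression is $\sum_{s=1}^he_i'C_{h-s}\eta_{t+s}$. Stack these errors in $u_t$ and define the scores
$$\xi_t=\Big(\eta_t\eta_t'-\Sigma_0,\ \ \{(\eta_t\eta_t'-\Sigma_0)\tilde Z_{lt}-M_{0,l}\}_{l\le K},\ \ \Sigma_0^{-1}\eta_tu_t'\Big).$$
Let $\Omega$ be their long-run covariance matrix. Let $\hat\Omega$ be the Bartlett estimator based on their sample analogs, with bandwidth of order $T^{1/3}$.

Our results are uniform over a class $\mathcal P$ of data generating processes that satisfy the next two assumptions with a common constant $\kappa$.

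**Assumption 1.**

1. $(\varepsilon_t,Z_t)$ is strictly stationary, with strong mixing coefficients at most $\kappa j^{-16}$ at lag $j$. Also $\mathbb E\varepsilon_t\varepsilon_t'=I$, $\mathbb E|\varepsilon_t|^{10}\le\kappa$ and $|Z_t|\le\kappa$.
2. $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$, where $\mathcal F_{t-1}=\sigma(\varepsilon_{s-1},Z_s:s\le t)$.
3. $\det(I-A_1z-\dots-A_pz^p)\neq0$ for $|z|<1$, and $\beta_1\ne0$. The norms of $V$, $A_j$, $B$, $B^{-1}$ and the nonrandom initial values are at most $\kappa$.
4. The eigenvalues of $\Omega$ are at least $1/\kappa$.

This permits unit roots of any frequency and multiplicity. It places no lower bound on identification strength, and $M_{0,l}=0$ is allowed. Lemma S.1 shows that, along every sequence in $\mathcal P$,
$$\Omega^{-1/2}\sqrt T(\hat\theta-\theta_0)\rightsquigarrow N(0,I),\qquad \hat\Omega-\Omega=O_p(T^{-1/8}).\tag{1}$$

In terms of the structural shocks, the scores are the entries of $\varepsilon_t\varepsilon_t'$, $(\varepsilon_t\varepsilon_t'-I)\tilde Z_{lt}$ and $\varepsilon_tu_t'$. Call the entries
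$$\varepsilon_{1t}\varepsilon_{jt},\qquad \varepsilon_{1t}\varepsilon_{jt}\tilde Z_{lt}\quad(j\ge2),\qquad \varepsilon_{1t}u_t$$
*odd*, and all others *even*.

**Assumption 2.**

1. $\mathbb E\varepsilon_{1t}\varepsilon_{jt}\tilde Z_t=0$ for $j\ge2$.
2. Every odd score has zero long-run covariance with every even score.

Part 1 says that the instruments do not move the covariance between the first shock and the others. They may move every variance. Both parts hold in each of the following cases, as Appendix A.1 verifies.

- **(a)** $\varepsilon_{it}=\sigma_{it}\zeta_{it}$, where the $\zeta_{it}$ have mean zero and are independent of each other and of the process $(\sigma_t,Z_t)$. Skewness, fat tails and dependence among the volatilities are allowed.
- **(b)** Given $\mathcal F_{t-1}$, $\varepsilon_{1t}$ is independent of the other shocks at date $t$. In addition, reversing the sign of $\varepsilon_{1t}$ at any one date preserves the law of the process $(\varepsilon,Z)$. This covers GARCH models in which the first shock is symmetric and has no leverage effect.

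## 3 Inference on structural IRFs

### 3.1 Why the standard critical value survives

**Example 1.** Let $K=q=1$, let $\Sigma_0=I$ and $c_0$ be known, and let $\hat M$ be Gaussian with mean $M_0$. By Assumption 2.1, $\beta$ is an eigenvector of $M_0$. It is orthogonal to $v=c_0-\psi_0e_1$.

For a symmetric matrix $M$ with eigenvalues $\lambda_j$ and orthonormal eigenvectors $b_j$, consider the controllability determinant
$$F(M)=\det[v,Mv,\dots,M^{n-1}v]=\det[b_1,\dots,b_n]\prod_jv'b_j\prod_{i<j}(\lambda_j-\lambda_i).$$
It vanishes exactly when some eigenvector is orthogonal to $v$. For $n\ge3$ this null set is a singular cone, so the usual argument for a $\chi^2_1$ limit fails.

The reflection $R=I-2\beta\beta'$ fixes $v$ and has determinant $-1$. Hence $F(RMR)=-F(M)$. Assumption 2 says that $R\hat MR$ has the same law as $\hat M$, so $\{F>0\}$ and $\{F<0\}$ each have probability at most $1/2$.

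By the isoperimetric inequality, a Gaussian vector lies more than $r$ standard errors inside such a set with probability at most $\Phi(-r)$. The distance from $\hat M$ to the null therefore exceeds 1.96 with probability at most 5%. The reflection depends on the unknown $\beta$, but it is needed only in the proof. ∎

### 3.2 Confidence sets for equivariant estimators

An *identification rule* consists of an open set $\mathcal O$ of values of $\phi$ with $\Sigma\succ0$, together with linearly independent vectors $b_1(\phi),\dots,b_m(\phi)$, $m\le n$. Each vector is defined and continuous on $\mathcal O$ up to sign. We require equivariance: for every invertible $g$ and every $\phi\in\mathcal O$,
$$g\phi:=(g\Sigma g',gM_1g',\dots,gM_Kg')\in\mathcal O,\qquad b_j(g\phi)=\pm g\,b_j(\phi).\tag{2}$$
Thus a linear change of variables does not alter the estimated shocks.

The leading example has $K=1$. Let $\lambda_1(\phi)\ge\dots\ge\lambda_n(\phi)$ be the eigenvalues of $M\Sigma^{-1}$. The *eigenvector rule* takes the first $m$ eigenvectors, scaled so that $b_j'\Sigma^{-1}b_j=1$, on the set where $\lambda_1,\dots,\lambda_m$ are simple.

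**Algorithm 1.** Confidence sets with radius $r$.

- *Step 1.* Form the ellipsoid $\mathcal E(r)=\{\theta:T(\theta-\hat\theta)'\hat\Omega^{-1}(\theta-\hat\theta)\le r^2\}$.
- *Step 2.* If some point of $\mathcal E(r)$ has $\phi\notin\mathcal O$, set $\mathcal I_j(r)=\mathbb R^q$ for all $j$.
- *Step 3.* Otherwise set $\mathcal I_j(r)=\{\psi:\ c'b_j(\phi)=\psi\,e_1'b_j(\phi)\text{ for some }(\phi,c)\in\mathcal E(r)\}$.

When $q=1$ and $e_1'b_j$ does not vanish on the ellipsoid, $\mathcal I_j$ runs from the smallest to the largest plug-in response. For the eigenvector rule with $q=1$, reporting the whole line at a tie loses nothing, because a two-dimensional eigenspace is compatible with every $\psi$.

Let $r_q^2$ be the $1-\alpha$ quantile of $\chi^2_q$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $q=1$. For every identification rule with $m=n$,*
$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal P}P\Big(\psi_0\in\bigcup_{j=1}^n\mathcal I_j(r_1)\Big)\ge1-\alpha .$$

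*Proof.* See Appendix A.2.

Researchers often choose a column after inspecting its responses. The next result covers any such choice, provided that it selects the right shock. Say that column $j$ is *matched* if, at every point of the ellipsoid, $\phi\in\mathcal O$ and $|w'b_j|$ is positive and larger than $|w'b_i|$ for all $i\neq j$. Here $w'b_j$ is the loading of the true shock on the $j$th estimated shock.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every $q$, every $m$ and every identification rule,*
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}P\big(\text{some column }j\text{ is matched on }\mathcal E(r_q)\text{ and }\psi_0\notin\mathcal I_j(r_q)\big)\le\alpha .$$

*Proof.* See Appendix A.2.

Robustness has no first-order cost when identification is strong.

**Theorem 3.** *Fix $P\in\mathcal P$ and let $q=1$. Suppose that $\phi_0\in\mathcal O$, that $b_j(\phi_0)$ is proportional to $\beta$, and that $b_j$ is continuously differentiable near $\phi_0$. Put $\psi(\theta)=c'b_j/e_1'b_j$ and $\sigma^2=\nabla\psi(\theta_0)'\Omega\nabla\psi(\theta_0)$. With probability tending to one, $\mathcal I_j(r)$ is an interval with endpoints*
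$$\psi(\hat\theta)\pm r\sigma/\sqrt T+o_p(T^{-1/2}).$$

*Proof.* See Appendix A.3.

If $\sigma>0$ and the other columns imply different responses, the coverage in Theorem 1 therefore tends to exactly $1-\alpha$. The radius $r_1$ cannot be reduced.

## 4 Applications

### 4.1 Several instruments and minimum distance estimation

With several instruments or regimes, the model can be overidentified. For $W\succ0$, minimize the $W^{-1}$-weighted distance from $\phi$ to
$$(BB',B\Lambda_1B',\dots,B\Lambda_KB')$$
over invertible $B$ and diagonal $\Lambda_l$, ordering the columns by the diagonal of $\Lambda_1$. Let $\mathcal O$ be the largest open set on which the minimizer exists and is unique and continuous up to column signs. The optimal weight is the $\phi$-block $\Omega_{\phi\phi}$ of $\Omega$.

**Corollary 1.** *Let $q=1$, and take the union of the sets $\mathcal I_j(r_1)$ over all $j$ and all $W\succ0$ with $\|W-\hat\Omega_{\phi\phi}\|\le1/\log T$. Under Assumptions 1 and 2, this union satisfies the conclusion of Theorem 1.*

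*Proof.* See Appendix A.2.

The critical value has one degree of freedom, whatever the number of overidentifying restrictions.

### 4.2 Shocks with the largest variance responses

From now on $K=1$ and we use the eigenvector rule. The rule with $m=n$ becomes uninformative when any two shocks are tied, even if neither is of interest. Often one knows more. For example, policy meetings may raise the variances of two monetary shocks by similar amounts and leave the other variances nearly unchanged.

**Assumption 3.** For a given $m<n$, $\ \mathbb E\varepsilon_{1t}^2\tilde Z_t\ge\lambda_m(\phi_0)$.

Ties are allowed. With $m=1$ and a suitable sign for $Z_t$, this is weaker than the exclusion restriction of GKPS.

For a perturbation $\Delta=(\Delta_\Sigma,\Delta_M,\Delta_c)$, let $\hat s(\Delta)$ be the largest minus the smallest eigenvalue of
$$\hat\Sigma^{-1}\big(\Delta_M-\lambda_m(\hat\phi)\Delta_\Sigma\big).$$
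This is a seminorm. Fix $\delta\in(0,1)$ and let $\hat k_\delta$ be the $1-\delta$ quantile of $\hat s(\Delta)$ under $\Delta\sim N(0,\hat\Omega)$. The dependent wild bootstrap of GKPS supplies such draws. The *gap check* is
$$\lambda_m(\phi)-\lambda_{m+1}(\phi)>\hat s(\theta-\hat\theta)+\hat k_\delta/\sqrt T\quad\text{for all }\theta\in\mathcal E(r_q).\tag{3}$$

**Theorem 4.** *Suppose Assumptions 1–3 hold, and either $q=1$ or $m=1$. Report $\bigcup_{j\le m}\mathcal I_j(r_q)$ if (3) holds, and $\mathbb R^q$ otherwise. The asymptotic coverage of this set is at least $1-\alpha-\delta$, uniformly over $\mathcal P$.*

*Proof.* See Appendix A.4.

The check requires only a gap of order $T^{-1/2}$. The theorem places no condition on the gaps among the first $m$ shocks or among the remaining ones.

### 4.3 The leading shock without a gap check

The check can be dropped when shocks tied for the lead cannot be distinguished by their fourth moments. Let $\Lambda=\mathbb E\varepsilon_t\varepsilon_t'\tilde Z_t$, and let $\Omega^\varepsilon$ be the long-run covariance of $(\varepsilon_t\varepsilon_t',(\varepsilon_t\varepsilon_t'-I)\tilde Z_t,\varepsilon_tu_t)$.

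**Assumption 4.** Let $(\Lambda,\Omega^\varepsilon)$ lie in the closure of the set of values generated by $\mathcal P$. Let $Q$ be orthogonal and act only on the leading eigenspace of $\Lambda$. Then $N(0,\Omega^\varepsilon)$ is invariant under $\Delta\mapsto(Q\Delta_\Sigma Q',Q\Delta_MQ',Q\Delta_c)$.

The main example is the two-regime model $\varepsilon_{it}=\tau_t\sigma_i(Z_t)\zeta_{it}$. Here $Z_t$ is binary, $\tau_t>0$ is a common volatility factor, $(\tau_t,Z_t)$ has a fixed law, and the $\zeta_{it}$ are independent standard normal variables, independent of $(\tau,Z)$.

In this model $\Lambda_{ii}$ and the unit variance determine $\sigma_i^2(0)$ and $\sigma_i^2(1)$. Tied shocks therefore share a volatility path, and rotating them preserves the law of the first two blocks of scores. The third block is uncorrelated with these and has a diagonal covariance matrix with equal entries for tied shocks. So Assumption 4 holds for arbitrary variance shifts. It generally fails for tied shocks with independent fat tails.

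**Theorem 5.** *Suppose Assumptions 1–4 hold with $m=q=1$.*

1. *For every $n$ and $r>0$,*
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}P\big(\psi_0\notin\mathcal I_1(r)\big)\le e^{-r^2/2}=P(\chi^2_2>r^2).$$
2. *Uniform asymptotic coverage remains at least $1-\alpha$ if the radius is $r_1$ when $\sqrt T\{\lambda_1(\hat\phi)-\lambda_2(\hat\phi)\}>\log T$, and $r_2$ otherwise.*
3. *There is a bivariate Gaussian model in which the limiting non-coverage of $\mathcal I_1(r)$ is at least $\Phi(-r)+\frac12e^{-r^2/2}$.*

*Proof.* See Appendix A.5.

At the 95% level, the smallest radius valid in all dimensions thus lies between 2.26 and 2.45. We have not determined its exact value.

## 5 What fails without the symmetry assumptions

The following examples use the Gaussian experiment with $\Sigma_0=I$ known and ellipsoid $\hat\theta+\Omega^{1/2}\{s:|s|\le r\}$. Their covariance matrices are singular. Because the null sets are closed, coverage is upper semicontinuous in $\Omega$, so the failures persist for nearby nonsingular matrices.

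**Example 2 (Theorem 1 without Assumption 2.2).** Let $M_0=\operatorname{diag}(1,D)$, where $D$ is diagonal with distinct entries below one. Let $c_0=(0,\nu')'$, where $\nu$ has no zero entries, so that $\beta=e_1$ and $\psi_0=0$. Suppose
$$\hat M=\begin{pmatrix}1&\sigma g'\\ \sigma g&D\end{pmatrix},\qquad \hat c=\begin{pmatrix}0\\ \nu+\sigma g\end{pmatrix},$$
with $g$ standard normal on the subspace orthogonal to $(I-D)^{-1}\nu$.

The leading eigenvector is $(1,\sigma g'(\lambda I-D)^{-1})'$, with $\lambda=1+O(\sigma^2|g|^2)$. Its inner product with $\hat c$ is
$$\sigma^2g'(I-D)^{-1}g+O(\sigma^3|g|^3),$$
which is positive for small $\sigma g\ne0$. The other eigenvectors are close to coordinate vectors and are not orthogonal to $\hat c$. As $\sigma\to0$, coverage therefore tends to $P(\chi^2_{n-2}\le r^2)$. ∎

**Example 3 (Theorem 5 without Assumption 4).** Let $M_0=0$, $\beta=e_1$ and $c_0=e_2$. Let $\hat M=e_2g'+ge_2'$, with $g$ standard normal on $e_2^\perp$. This law is invariant under all sign changes, so Assumption 2 holds. For $g\ne0$ the leading eigenvalue is simple, with eigenvector $e_2+g/|g|$. The coverage of $\mathcal I_1(r)$ is therefore $P(\chi^2_{n-1}\le r^2)$. ∎

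## 6 Conclusion

Robust inference on one impulse response in an SVAR identified by volatility needs neither an exclusion restriction nor a critical value that grows with the system. Under Assumption 2, the remaining cost of weak identification is uncertainty about which shock is which, and Theorems 4 and 5 bound that cost. The results are asymptotic, hold $n$, $p$ and the horizons fixed, and concern unit-impact responses. We have not studied finite-sample performance by simulation.

# Appendix

## A Proofs of the main results

It suffices to prove each uniform statement along an arbitrary sequence in $\mathcal P$, passing to subsequences where convenient. We suppress the dependence of parameters on $T$. Throughout, $G$ is a standard normal vector.

We use one consequence of weak convergence twice. If $s_T\rightsquigarrow G$ and the functions $\varrho_T$ are 1-Lipschitz, then for each $\epsilon>0$,
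$$P(\varrho_T(s_T)>r-\epsilon)\le P(\varrho_T(G)>r-2\epsilon)+o(1).\tag{4}$$
This holds because weak convergence implies convergence in the bounded Lipschitz metric.

### A.1 Sufficient conditions for Assumption 2

Each odd score is a linear combination of products $\varepsilon_{1t}\varepsilon_{js}$ with $s\ge t$ and $(j,s)\ne(1,t)$, possibly multiplied by $\tilde Z_{lt}$. None of these pairs of indices occurs in an even score.

In case (a), condition on the process $(\sigma,Z)$. A product of two distinct $\zeta$'s has mean zero and is uncorrelated with every square and with the product over any other pair. Both parts of Assumption 2 follow.

In case (b), a moment vanishes if some $\varepsilon_{1t}$ occurs in it to an odd power. This gives part 1. The only cross moments left in part 2 are those of $\varepsilon_{1t}^2\varepsilon_{js}\varepsilon_{it'}$, possibly multiplied by $\tilde Z_{lt}$, with $i,j\ge2$ and $t'<t\le s$. They vanish on conditioning on $\mathcal F_{s-1}$, using conditional independence when $s=t$.

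### A.2 Proof of Theorems 1 and 2 and Corollary 1, uniform validity

**Step 1. The reflection.** Put
$$R=B\operatorname{diag}(-1,1,\dots,1)B^{-1}=I-2\beta w',\qquad v(\theta)=c-e_1\psi_0',$$
and define the affine involution
$$\iota(\phi,c)=\big(R\phi,\ e_1\psi_0'+R'v(\theta)\big).$$
We have $R\phi_0=\phi_0$ by Assumption 2.1. Also $R'v(\theta_0)=v(\theta_0)$, because $\beta'v(\theta_0)=0$. Thus $\iota$ fixes $\theta_0$ and leaves the known columns of $c$ unchanged.

The linear part $\iota_*$ of $\iota$ reverses the odd scores and preserves the even ones. Assumption 2.2 therefore gives $\iota_*\Omega\iota_*'=\Omega$. In the coordinates $s=\Omega^{-1/2}\sqrt T(\theta-\theta_0)$, the map $\iota$ is an orthogonal involution.

**Step 2. Odd maps.** We use the following result of Akopyan and Karasev (2020, Theorem 4.2). If $f:\mathbb R^d\to\mathbb R^q$ is continuous and odd, and $d>q$, then
$$P\big(\operatorname{dist}(G,f^{-1}(0))>r\big)\le P(\chi^2_q>r^2).\tag{5}$$
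For $q=1$ this follows from Gaussian isoperimetry, as in Example 1. For $d\le q$ it holds trivially, since $f(0)=0$.

**Lemma A.1.** *Let $U$ be an open set with $\iota U=U$. Let $F:U\to\mathbb R^q$ be continuous, with $F\circ\iota=-F$. Both may depend on $T$. Then*
$$\limsup_{T\to\infty}P\big(\mathcal E(r)\subset U\text{ and }F\text{ has no zero in }\mathcal E(r)\big)\le P(\chi^2_q>r^2).$$

*Proof.* Work in the coordinates $s$. Let $N$ be the complement of $\{s\in U:F(s)\ne0\}$. This set is closed, is invariant under $\iota$, and contains the origin. Put $\varrho_T=\operatorname{dist}(\cdot,N)$.

Define $f=\varrho_TF/|F|$ off $N$ and $f=0$ on $N$. Then $f$ is continuous, $f\circ\iota=-f$, and $f^{-1}(0)=N$.

Decompose $G=G_++G_-$ along the eigenspaces of $\iota$ with eigenvalues $\pm1$. The two parts are independent, and $g\mapsto f(G_++g)$ is odd on the second eigenspace. Applying (5) conditionally on $G_+$ gives $P(\varrho_T(G)>r)\le P(\chi^2_q>r^2)$ for every $r$.

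Let $s_T$ be the coordinate of $\hat\theta$. By (1), with probability tending to one $\mathcal E(r)$ contains the closed ball of radius $r-\epsilon$ around $s_T$. The event in the lemma then implies $\varrho_T(s_T)>r-\epsilon$. Apply (4) and let $\epsilon\downarrow0$. ∎

**Step 3. Theorem 1.** On $U=\{\theta:\phi\in\mathcal O\}$ put
$$F(\theta)=\det[b_1,\dots,b_n]\prod_{j=1}^nv(\theta)'b_j .$$
This does not depend on the signs of the columns, so it is well defined and continuous. By (2), we may take the columns at $\iota\theta$ to be $Rb_j$. Each factor $v'b_j$ is then unchanged, because $R^2=I$, and the determinant changes sign. Hence $F\circ\iota=-F$.

If $\psi_0$ belongs to none of the $\mathcal I_j(r_1)$, then $\mathcal E(r_1)\subset U$ and $F$ has no zero there. Lemma A.1 gives the result.

**Step 4. Theorem 2.** Let $U$ be the set where $\phi\in\mathcal O$ and $\max_i|w'b_i|$ is positive and attained at a unique index $j(\phi)$. The set is open and the index is locally constant. Since $w'R=-w'$, both are invariant under $\iota$, and
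$$F(\theta)=(w'b_{j(\phi)})\,v(\theta)'b_{j(\phi)}\in\mathbb R^q$$
satisfies $F\circ\iota=-F$. The event in Theorem 2 implies the event in Lemma A.1.

**Step 5. Corollary 1.** Step 3 uses (2) only for $g=R$, and it allows the rule to depend on $P$. Since $\iota_*\Omega\iota_*'=\Omega$, the map $\phi\mapsto R\phi$ preserves the distance defined by $W=\Omega_{\phi\phi}$. It sends the fitted value at $(B,\Lambda_1,\dots,\Lambda_K)$ to the one at $(RB,\Lambda_1,\dots,\Lambda_K)$. So Step 3 applies to this weight. By (1), the union includes it with probability tending to one. ∎

### A.3 Proof of Theorem 3, strong identification

With probability tending to one, $\psi(\cdot)$ is continuously differentiable on $\mathcal E(r)$, and $\mathcal I_j(r)$ is the image of this compact connected set. Uniformly on it,
$$\psi(\theta)=\psi(\hat\theta)+\nabla\psi(\theta_0)'(\theta-\hat\theta)+o_p(T^{-1/2}).$$
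The extreme values of the linear term are $\pm r\{\nabla\psi(\theta_0)'\hat\Omega\nabla\psi(\theta_0)/T\}^{1/2}$. Now use (1). ∎

### A.4 Proof of Theorem 4, gap check

**Step 1.** By Assumption 2.1, $w$ is an eigenvector of $\Sigma_0^{-1}M_0$ with eigenvalue $\mathbb E\varepsilon_{1t}^2\tilde Z_t$. By Assumption 3, it can be completed to a matrix $W_m=[w,w_2,\dots,w_m]$ of $\Sigma_0$-orthonormal eigenvectors for the $m$ largest eigenvalues. Since $\beta=\Sigma_0w$, we have $w_i'R=w_i'$ for $i\ge2$.

Put $B_m=[b_1,\dots,b_m]$ and
$$F(\theta)=\det(W_m'B_m)\prod_{j\le m}v(\theta)'b_j .$$
The product makes sense when $q=1$ or $m=1$, and $F\circ\iota=-F$ as before. By Lemma A.1, non-coverage is at most $\alpha+o(1)$ plus the probability that (3) holds and $\det(W_m'B_m)=0$ at some $\theta\in\mathcal E(r_q)$.

**Step 2.** Take such a $\theta$. Put $\Delta=\theta-\theta_0$, which is $O_p(T^{-1/2})$ uniformly on the ellipsoid. Put $\lambda=\lambda_m(\phi_0)$ and $D=\Delta_M-\lambda\Delta_\Sigma$.

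The columns of $X_m=\Sigma^{-1}B_m$ are the leading eigenvectors of $\Sigma^{-1}M$, and $W_m'\Sigma X_m$ is singular. So there are vectors $x\in\operatorname{span}X_m$ and $z\in\operatorname{span}W_m$, of unit $\Sigma$-norm, with $W_m'\Sigma x=0$ and $X_m'\Sigma z=0$. The variational characterization of eigenvalues gives
$$\lambda_m(\phi)\le x'Mx,\qquad\lambda_{m+1}(\phi)\ge z'Mz.$$

We have $z'(M_0-\lambda\Sigma_0)z\ge0$. Also $W_m'\Sigma_0x=-W_m'\Delta_\Sigma x=O_p(T^{-1/2})$, so $x'(M_0-\lambda\Sigma_0)x\le O_p(T^{-1})$. Since $M-\lambda\Sigma=M_0-\lambda\Sigma_0+D$,
$$\lambda_m(\phi)-\lambda_{m+1}(\phi)\le x'Dx-z'Dz+O_p(T^{-1})\le\hat s(\theta-\theta_0)+O_p(T^{-1}).\tag{6}$$

**Step 3.** Combining (3), (6) and the triangle inequality gives
$$\hat s\big(\sqrt T(\hat\theta-\theta_0)\big)\ge\hat k_\delta-o_p(1).$$
Take a subsequence along which $\phi_0$ and $\Omega$ converge. The left side converges in law to a nonzero seminorm of a nondegenerate Gaussian vector. That law has a continuous, strictly increasing distribution function on $[0,\infty)$, and $\hat k_\delta$ converges in probability to its $1-\delta$ quantile. The probability of the last display therefore tends to $\delta$. ∎

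### A.5 Proof of Theorem 5, leading shock

Consider pairs $(X,v)$, where $X$ is a symmetric $d\times d$ matrix and $v\in\mathbb R^d$, with squared norm $\operatorname{tr}X^2+|v|^2$. Define the closed set
$$\mathcal N=\{(X,v):\ Xu=\lambda_{\max}(X)u\text{ and }u'v=0\text{ for some }u\ne0\}.$$

**Lemma A.2.** *Suppose that $N(0,\Gamma)$ is invariant under $(X,v)\mapsto(QXQ',Qv)$ for all orthogonal $Q$. Then for every $x_0\in\mathcal N$,*
$$P\big(x_0+\Gamma^{1/2}(G+s)\in\mathcal N\text{ for some }|s|\le r\big)\ge1-e^{-r^2/2}.$$

*Proof.* For $d=1$ the set $\mathcal N$ is a hyperplane and the claim is clear. Let $d\ge2$.

**Step 1. Reduction to $\Gamma=I$.** Scalar matrices, traceless matrices and vectors are inequivalent irreducible representations of the orthogonal group. So $\Gamma$ is a multiple of the identity on each. Rescaling these three components by positive constants preserves $\mathcal N$. The nonsingular case thus reduces to $\Gamma=I$.

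For singular $\Gamma$, consider $\Gamma+j^{-1}I$. If the event occurs for infinitely many $j$, it occurs for $\Gamma$, because the ball is compact and $\mathcal N$ is closed. The reverse Fatou lemma gives the bound.

**Step 2. Geometry at a nearest point.** Let $x=(X,v)\notin\mathcal N$, and let $y=(Y,\tilde v)$ be a nearest point of $\mathcal N$. We show that $y$ lies on a smooth submanifold $\mathcal S\subset\mathcal N$, of codimension at most two, whose mean curvature vector vanishes at $y$.

That vector is normal to $\mathcal S$. It is also fixed by every linear isometry that preserves $\mathcal S$ and fixes $y$. It therefore suffices to find such an isometry acting as $-1$ on the normal space.

Suppose first that $\lambda_{\max}(Y)$ is simple, with unit eigenvector $u$. Near $y$, the set $\mathcal N$ is a smooth hypersurface $\mathcal S$, with a normal vector whose second component is $u$. Take $Q=I-2uu'$. The isometry $(X,v)\mapsto(QXQ,Qv)$ preserves $\mathcal N$ and fixes $y$. It maps the normal line to itself, and reverses it because $Qu=-u$.

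Suppose next that $\lambda_{\max}(Y)$ is multiple. Then $y$ is also a nearest point of the set $\mathcal D=\{\lambda_1=\lambda_2\}\times\mathbb R^d\subset\mathcal N$. By the Hoffman–Wielandt inequality,
$$\operatorname{tr}(X-Y)^2\ge\sum_i\{\lambda_i(X)-\lambda_i(Y)\}^2\ge\tfrac12\{\lambda_1(X)-\lambda_2(X)\}^2 .$$
Averaging the two leading eigenvalues of $X$ attains this bound. So the two leading eigenvalues of $Y$ equal that average, and the others equal those of $X$. Since $\lambda_1(X)>\lambda_2(X)$, the multiplicity is exactly two.

Near $y$, $\mathcal D$ is therefore a submanifold $\mathcal S$ of codimension two. Its normal space consists of the traceless matrices supported on the leading eigenplane of $Y$. If $Q$ is a quarter turn of that plane, then $(X,v)\mapsto(QXQ',v)$ is the required isometry.

**Step 3. A Laplacian bound.** Put $f=\operatorname{dist}(\cdot,\mathcal N)^2$. The function $f(x)-|x|^2$ is an infimum of affine functions and hence concave. By Alexandrov's theorem, $f$ has a second-order expansion almost everywhere, and its distributional Hessian is bounded above by its pointwise Hessian (Evans and Gariepy, 1992, Sections 6.3–6.4). Also $|\nabla f|^2=4f$ almost everywhere, and $\mathcal N$ has measure zero.

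Take a point $x\notin\mathcal N$ where the expansion holds, with $y$ and $\mathcal S$ as in Step 2. For a unit tangent vector $e$, there is a curve
$$y+te+\tfrac12t^2\,\mathrm{II}(e,e)+o(t^2)$$
in $\mathcal S$, where $\mathrm{II}$ is the second fundamental form. Comparing $x+te$ with this curve gives $\partial_e^2f(x)\le-2\langle x-y,\mathrm{II}(e,e)\rangle$. These bounds sum to zero over an orthonormal tangent basis, by Step 2.

In each of the at most two normal directions, concavity gives $\partial_e^2f\le2$. Hence $\operatorname{tr}\nabla^2f\le4$ in the sense of distributions.

**Step 4. Comparison with $\chi^2_2$.** Let $\ell$ be smooth, bounded and nondecreasing, with bounded derivatives. Write $\chi^2_\nu(\cdot)$ for a noncentral chi-square variable, and put
$$H(t,s)=\mathbb E\,\ell\big(t\chi^2_2(s/t)\big),\qquad H(0,s)=\ell(s).$$
This is the semigroup of the squared norm of planar Brownian motion, so $H_t=2sH_{ss}+2H_s$. Differentiating the noncentral distribution shows that $H_s=\mathbb E\ell'(t\chi^2_4(s/t))\ge0$, and that $H_{ss}=\mathbb E\ell''(t\chi^2_6(s/t))$ is bounded.

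Let $f_\epsilon$ be a mollification of $f$, so that $\operatorname{tr}\nabla^2f_\epsilon\le4$. Let $\mathbf x_t$ be Brownian motion started at $x_0$. Itô's formula for $H(1-t,f_\epsilon(\mathbf x_t))$ gives
$$\mathbb E\,\ell(f_\epsilon(\mathbf x_1))-H(1,f_\epsilon(x_0))\le C\int_0^1\mathbb E\,\big|\,|\nabla f_\epsilon|^2-4f_\epsilon\big|(\mathbf x_t)\,dt .$$
The function inside the expectation tends to zero almost everywhere and is bounded by $C(1+|x|^2)$. By dominated convergence and $f(x_0)=0$,
$$\mathbb E\,\ell(f(x_0+G))\le H(1,0)=\mathbb E\,\ell(\chi^2_2).$$
Letting $\ell$ approach the indicator of $(r^2,\infty)$ proves the lemma. ∎

We now prove the theorem.

**Step 5. Linearization.** Change variables by $B^{-1}$, so that $c$ becomes $B'c$ and the normalizing vector $e_1$ becomes $a=B'e_1$. After rotating shocks $2,\dots,n$, we have $\Sigma_0=I$, $\beta=e_1$, and $M_0=\Lambda$ diagonal with decreasing entries.

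Put $\rho=1/(1+|\psi_0|)$, rescale $v(\theta)=\rho(c-\psi_0a)$, and write $v=v(\theta_0)$. Pass to a subsequence along which $B,\Lambda,\Omega,\rho,v$ converge, and denote limits by bars. Let $L$ index the largest entries of $\bar\Lambda$, with common value $\bar\lambda$, and let $J$ index the rest. The first entry of $v$ is zero, so $x_0=(\Lambda_{LL},v_L)\in\mathcal N$.

For a perturbation $\Delta$, put $D=\Delta_M-\bar\lambda\Delta_\Sigma$ and
$$\Pi\Delta=\Big(D_{LL},\ \ \bar\rho\,\Delta_{c,L}+\big[\Delta_{\Sigma,LJ}+D_{LJ}(\bar\lambda I-\bar\Lambda_{JJ})^{-1}\big]\bar v_J\Big).$$

*Claim.* Suppose that $\Delta=O(T^{-1/2})$ and $x_0+\Pi\Delta\in\mathcal N$. Then within $o(T^{-1/2})$ of $\theta=\theta_0+\Delta$ there is a point at which some leading eigenvector $b$ of $M\Sigma^{-1}$ satisfies $(c-\psi_0a)'b=0$.

To prove the claim, let $X=\Lambda_{LL}+D_{LL}$ and $\lambda^*=\lambda_{\max}(X)$, so that $\lambda^*\to\bar\lambda$. Let $u$ be a unit vector as in the definition of $\mathcal N$. At $\theta$,
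$$S:=\lambda^*\Sigma-M=\lambda^*I-\Lambda-D+o(T^{-1/2}),$$
and $S_{JJ}$ has a positive definite limit. Change $M_{LL}$ by $o(T^{-1/2})$ so that the Schur complement $S_{LL}-S_{LJ}S_{JJ}^{-1}S_{JL}$ equals $\lambda^*I-X$.

Then $S\succeq0$, and $S$ annihilates the vector $x$ with $x_L=u$ and $x_J=-S_{JJ}^{-1}S_{JL}u$. So $b=\Sigma x$ is a leading eigenvector. Since $u$ is orthogonal to the second component of $x_0+\Pi\Delta$, expansion gives
$$v(\theta)'b=v_L'\Delta_{\Sigma,LL}u+o(T^{-1/2}).$$
We remove this remainder in three cases.

- If $\bar v_L\ne0$, there is a rotation $g=I+O(T^{-1/2})$ of the $L$ coordinates with $v(\theta)'gb=0$. It commutes with $\bar\Lambda$, so replacing $\phi$ by $g\phi$ is a change of order $o(T^{-1/2})$.
- If $\bar v_L=0$ and $\bar v\ne0$, the remainder is $o(T^{-1/2})$. A rotation of $\mathbb R^n$ of that order removes it in the same way.
- If $\bar v=0$, then $\psi_0$ is bounded and $h\ge1$, since otherwise $|v|$ stays away from zero. Changing $c$ by $o(T^{-1/2})$ removes the remainder.

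This proves the claim.

**Step 6. Part 1.** By Assumption 4, $\Gamma=\Pi\bar\Omega\Pi'/T$ satisfies the condition of Lemma A.2. Let $\varrho_T$ be the distance to the set $\{s:x_0+T^{-1/2}\Pi\bar\Omega^{1/2}s\in\mathcal N\}$, which contains the origin. The lemma gives $P(\varrho_T(G)>r)\le e^{-r^2/2}$.

Put $s_T=\bar\Omega^{-1/2}\sqrt T(\hat\theta-\theta_0)$. By the claim and (1), outside an event of vanishing probability, $\varrho_T(s_T)\le r-\epsilon$ implies $\psi_0\in\mathcal I_1(r)$. Apply (4) and let $\epsilon\downarrow0$.

**Step 7. Part 2.** Along a subsequence, $\sqrt T\{\lambda_1(\phi_0)-\lambda_2(\phi_0)\}$ is either bounded or tends to infinity. In the first case, $r_2$ is used with probability tending to one, and part 1 applies. In the second case, (6) shows that the first column is matched with probability tending to one. Theorem 2 then applies to $\mathcal I_1(r_1)$, which is contained in $\mathcal I_1(r_2)$.

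**Step 8. Part 3.** Take $n=2$, $B=I$ and $(i,h)=(2,0)$. Let $\varepsilon_t$ be i.i.d. standard normal, and let $Z_t$ be independent fair coin flips. Coverage requires $e_1$ to be a leading eigenvector of $M\Sigma^{-1}$ at some point of $\mathcal E(r)$. On that set, $M\Sigma^{-1}=M+O_p(T^{-1})$.

The vector $\sqrt T(\hat M_{11}-\hat M_{22},\,2\hat M_{12})$ is asymptotically standard normal. For coverage it must lie within $r+o_p(1)$ of the half-line $[0,\infty)\times\{0\}$. The limiting probability that it does not is $\Phi(-r)+\frac12e^{-r^2/2}$. ∎

# Supplementary Appendix

## S.A Auxiliary lemma

GKPS establish the joint normal limit for a fixed process. Weak identification requires a version for sequences.

**Lemma S.1.** *Under Assumption 1, (1) holds along every sequence in $\mathcal P$.*

*Proof.* **Step 1. A least squares inequality.** We follow an argument of Lai and Wei (1982). Let $e_t$ be a component of $\eta_t$, $\eta_t\tilde Z_{lt}$ or $\eta_{t+j}$, with $j$ fixed. It is a martingale difference for a filtration to which $x_t$ is predictable.

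Put $S_t=\sum_{s\le t}x_se_s$ and $H_t=I+\sum_{s\le t}x_sx_s'$. Then
$$S_t'H_t^{-1}S_t\le S_{t-1}'H_{t-1}^{-1}S_{t-1}+2e_tx_t'H_t^{-1}S_{t-1}+e_t^2x_t'H_t^{-1}x_t .$$
The middle term has mean zero, and $\sum_{t\le T}x_t'H_t^{-1}x_t\le\log\det H_T$.

Write $x_{t+1}=\mathbf Ax_t+\mathbf J\eta_t$, where $\mathbf J$ selects the first lag block. The matrix $\mathbf A$ has bounded norm and spectral radius at most one. Schur triangularization shows that its powers, and hence $\mathbb E|x_t|^2$, grow at most polynomially, uniformly over $\mathcal P$. So $\log\det H_T$ has $L^2$ norm $O(\log T)$. Also $\max_{t\le T}e_t^2$ has $L^2$ norm $O(T^{1/5})$. Therefore
$$S_T'H_T^{-1}S_T=O_p(a_T),\qquad a_T=T^{1/5}\log T.\tag{7}$$

**Step 2. Removing the identity from $H_T$.** Put $\|z\|_j^2=\sum_{t\le T-j}(z'x_t)^2$. For $j<p$,
$$\|z\|_j^2+|\mathbf A'z|^2\ge\min_{\gamma}\Big\{\sum_{t<T-j}(\gamma'x_t+z'\mathbf J\eta_t)^2+|\gamma|^2\Big\}\ge C^{-1}T|\mathbf J'z|^2 .$$
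The last inequality holds for all $z$ with probability tending to one, by (7) and the law of large numbers. The recursion also gives
$$\|\mathbf A'z\|_{j+1}^2\le2\|z\|_j^2+CT|\mathbf J'z|^2.$$
Iterating these two bounds yields $T|\mathbf J'(\mathbf A')^jz|^2\le C(\|z\|_0^2+|z|^2)$ for $j<p$.

The vector $\mathbf J'(\mathbf A')^jz$ is lag block $j+1$ of $z$ plus a bounded combination of the earlier lag blocks. So the lag part $z_y$ of $z$ satisfies $T|z_y|^2\le C(\|z\|_0^2+|z|^2)$. Since $\mu_1,\dots,\mu_{k+1}$ are linearly independent, the first $k+1$ observations bound the squared norm of the trend part by $C\|z\|_0^2+O_p(1)|z_y|^2$.

It follows that $|z|^2\le C\|z\|_0^2$ for all $z$, with probability tending to one. Hence (7) also holds with $\sum_tx_tx_t'$ in place of $H_T$.

**Step 3. Normal limit.** Let $P_x$ denote projection on the regressors. Step 2 gives $|P_xe|^2=O_p(a_T)$ for each series $e$ in Step 1, and therefore for each component of $u$. Since $\eta-\hat\eta=P_x\eta$ and $Z_t$ is bounded, the Cauchy–Schwarz inequality shows that replacing $\hat\eta_t$ by $\eta_t$ changes each of
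$$\sum_t\hat\eta_t\hat\eta_t',\qquad\sum_t\hat\eta_t\hat\eta_t'\tilde Z_{lt},\qquad\sum_t\hat\eta_tu_t'$$
by $O_p(a_T)$.

By the Frisch–Waugh–Lovell theorem, $\hat c-c_0=\hat\Sigma^{-1}T^{-1}\sum_t\hat\eta_tu_t'$. Centering $Z_t$ at its sample mean contributes a further $O_p(T^{-1})$. Thus
$$\hat\theta-\theta_0=T^{-1}\sum_t\xi_t+O_p(a_T/T).$$

A mean-zero triangular array with stationary rows obeys the central limit theorem if its moments of order $2+2\delta$ and the sums $\sum_jj^2\alpha(j)^{\delta/(4+\delta)}$ of its mixing coefficients are uniformly bounded, and its long-run variance has a positive limit (Politis, Romano and Wolf, 1997, Theorem A.1). Along subsequences with convergent $\Omega$, this applies to linear combinations of $\xi_t$ with $\delta=3/2$.

**Step 4. Covariance estimation.** The scores have bounded fifth moments, and $\sum_jj^2\alpha(j)^{1/5}$ is bounded. Their fourth cumulants are therefore absolutely summable, with a bound depending only on these constants (Andrews, 1991, Lemma 1 and its proof). So each sample autocovariance has variance $O(T^{-1})$. The Bartlett estimator based on the true scores has bias $O(T^{-1/3})$ and random error $O_p(T^{-1/6})$.

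By Step 3 and $\max_t(|\eta_t|^2+|u_t|^2)=O_p(T^{1/5})$, we have $\sum_t|\hat\xi_t-\xi_t|^2=O_p(a_T^2)$. The Bartlett weight matrix is positive semidefinite with norm $O(T^{1/3})$. Using estimated scores therefore changes the estimator by $O_p(T^{-1/3}a_T)=O_p(T^{-1/8})$. ∎
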